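\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{discussion}[theorem]{Discussion}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Downlink Mutual Informations Determine the Sum Capacity of the Restricted Separated Two-Way Relay Channel up to a Sharp Factor of $5/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the discrete memoryless separated two-way relay (TWR) channel, in which two nodes exchange messages only through a relay node (RN). Its cut-set bound and its standard inner bounds depend on the downlink only through the region of attainable pairs $(I(X_R;Y_2),I(X_R;Y_1))$. We determine how much this description of the downlink can miss.

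For restricted (non-adaptive) encoders and every uplink, replacing the downlink by another with the same region preserves at least $4/5$ of the sum capacity, and at least the capacity region scaled by $3/4$. Both constants are best possible. They are approached by degraded downlinks with growing alphabets, even if adaptation is allowed on the poorer downlink. The examples rest on a new outer bound for a family of noisy adder uplinks. For this family we obtain a single-letter approximation of the restricted capacity region for every downlink, and show that its superposition-coding constraint cannot be removed.
\end{abstract}

\section{Introduction}

\subsection{Related Work on the Downlink in Two-Way Relaying}

In the separated TWR channel each node knows its own message, so one transmission of the RN can serve both nodes. If the RN has decoded the messages, the downlink (DL) supports exactly the rates
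\begin{equation}
R_{12}\le I(X_R;Y_2),\qquad R_{21}\le I(X_R;Y_1) \label{eq:I}
\end{equation}
for some $p(x_R)$ \cite{oechtering,tuncel,kramer}. We write $\cI(V)$ for this region of a DL $V$.

Most known results see the DL only through $\cI(V)$. This is true of the cut-set bound, of decode-and-forward (DF) relaying \cite{yilmaz}, and of compress-and-forward and noisy network coding \cite{schnurr,nnc}. It is true of the capacity regions of binary and finite-field adder channels \cite{yilmaz,ongff}, and of the half-bit approximation for Gaussian channels \cite{nam}. Ong and Johnson \cite{ongdet} proved that for restricted encoders and any deterministic uplink (UL), the capacity region depends on an arbitrary DL only through $\cI(V)$.

The hash-and-forward (HF) scheme of Y\i{}lmaz and Knopp \cite{yilmaz} uses more of the DL. It sends a two-layer hash of the RN's observation over a degraded broadcast channel by superposition coding, and its rates involve $I(U;Y_2)$ and $I(U;Y_2)+I(X_R;Y_1|U)$. Layered descriptions also appear in \cite{gunduz,lnnc,zhong}. These are achievability results. They leave open whether a better scheme could remove $U$ and always attain a capacity region that depends only on the UL and $\cI(V)$. We are not aware of an outer bound for this network that distinguishes two DLs with the same $\cI(V)$.

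For one-way relaying, converses stronger than the cut-set bound are known \cite{aleksic,egn,liu}. There the side information of the receiver is the output of a memoryless channel. Here it is the receiver's own codeword, which may be given algebraic structure to help the RN.

\subsection{Contributions}

We show that $\cI(V)$ does not determine the capacity, and for restricted encoders we find the exact size of the ambiguity.

First, suppose that $\cI(V)\subseteq\cI(V')$. For every UL, the restricted sum capacity with $V'$ is at least $4/5$ of that with $V$, and the restricted capacity region with $V'$ contains $3/4$ times that with $V$ (Theorem~\ref{th:universal}).

Second, neither constant can be increased (Theorem~\ref{th:sharp}). For each integer $\ell\ge1$ we give one UL and two degraded DLs with the same $\cI$. With the first DL the sum capacity is $5\ell$. With the second it is at most $4\ell+\log\ell+8$, even for adaptive encoders. Hence any improvement of HF that is expressed through \eqref{eq:I} misses asymptotically at least one fifth of the sum capacity on some channels, whatever UL codes it uses.

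Third, the ULs in these examples belong to a family that we call masked adders. For this family and every DL, we give single-letter inner and outer bounds on the restricted capacity region that differ by an explicit gap (Theorems~\ref{th:outer} and~\ref{th:inner}). For the ULs of the examples the gap is at most $\log\ell+6$ bits. Both bounds contain the two DL quantities that appear in HF.

\section{Information-Theoretic System Model}

We use the notation of \cite{yilmaz}. Alphabets are finite and logarithms are to base 2. The network consists of a memoryless UL $p(y_R|x_{12},x_{21})$ and an independent memoryless DL $V(y_1,y_2|x_R)$. The messages $W_{12}$ and $W_{21}$ are independent and uniform, with rates $R_{12}$ and $R_{21}$, and we put $W=(W_{12},W_{21})$.

The RN sends $X_{R,i}=f_{R,i}(Y_R^{i-1})$. A \emph{restricted} encoder at node $a$ sends $X_{ab,i}=f_{ab,i}(W_{ab})$, as in all the schemes of \cite{yilmaz}. An \emph{adaptive} encoder sends $X_{ab,i}=f_{ab,i}(W_{ab},Y_a^{i-1})$. Node $a$ decodes from $(W_{ab},Y_a^n)$, and the average error probability must vanish.

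For a fixed UL, let $\cC(V)$ and $C_\Sigma(V)$ be the restricted capacity region and sum capacity. Their adaptive counterparts are $\cC^{\rm ad}(V)\supseteq\cC(V)$ and $C_\Sigma^{\rm ad}(V)$. We call $V$ \emph{physically degraded} if $X_R\to Y_1\to Y_2$ is a Markov chain.

The \emph{masked adder} UL has positive integer parameters $\ell,L,m$ with $m<q=2^\ell$. Let $\F$ be the field with $q$ elements, and let $\mathcal{P}$ be the set of polynomials over $\F$ of degree at most $m$. The inputs are
\[
X_{12}=A\in\F^L,\qquad X_{21}=(B,D)\in\F^L\times\F .
\]
The channel draws $K$ uniformly from $\{1,\dots,L\}$ and sets $G=A(K)$, the $K$th coordinate of $A$. It then draws $T$ uniformly among the $q^m$ polynomials in $\mathcal{P}$ with $T(G)=D$. The RN receives
\[
Y_R=(S,K,T),\qquad S=A+B .
\]
Node 2 needs only $S$ to recover $A$. Node 1 recovers $B$ from $S$ and reads $D$ from $(K,T)$. The RN cannot read $D$ in this way unless it knows $G$. For every input law,
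\begin{equation}
\begin{aligned}
h&:=H(Y_R|X_{12},X_{21})=m\ell+\log L,\\
\log|\mathcal{Y}_R|&=h+(L+1)\ell .
\end{aligned}\label{eq:h}
\end{equation}

\section{Outer Bound}

Consider the masked adder UL. Let $\cR(V)$ be the set of nonnegative pairs that satisfy
\begin{subequations}\label{eq:R}
\begin{align}
R_{12}&\le\min\{L\ell,\;I(U;Y_2)\},\label{eq:Ra}\\
R_{21}&\le\min\{(L+1)\ell,\;I(X_R;Y_1)-N\},\label{eq:Rb}\\
R_{12}+N&\le I(U;Y_2)+I(X_R;Y_1|U),\label{eq:Rc}\\
R_{21}+R_{12}/L&\le (L+1)\ell+N/m\label{eq:Rd}
\end{align}
\end{subequations}
for some $N\ge0$ and some $p(u,x_R)V(y_1,y_2|x_R)$. By the support lemma \cite{elgamalkim}, $|\mathcal{U}|\le|\mathcal{X}_R|+1$ suffices. Put $\kappa=\log(16m)$.

\begin{theorem}\label{th:outer}
For the masked adder UL and every DL $V$, each $(R_{12},R_{21})\in\cC(V)$ satisfies
\[
(R_{12},[R_{21}-\kappa]^+)\in\cR(V).
\]
If $V$ is physically degraded, the same holds for each pair in $\cC^{\rm ad}(V)$.
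\end{theorem}

We need two lemmas. The first is an entropic form of the familiar counting argument that $m+1$ points determine a polynomial.

\begin{lemma}\label{lem:one}
Let $(G,T)$ have any distribution on $\F\times\mathcal{P}$, and let $P=(G,T(G))$. Then
\[
H(G)-H(T)+\left(1+\tfrac1m\right)H(T|P)\le\ell+\kappa .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $P$. For each $t\in\mathcal{P}$, let $\mathcal{H}(t)$ be a set of $m$ points of largest $\pi$-mass on the graph of $t$. Let $w(t)$ be the $\pi$-mass of the rest of the graph.

Draw $m+1$ independent points from $\pi$. Deleting at most $m$ points from the graph of $t$ leaves mass at least $w(t)$. So with probability at least $w(t)^{m+1}$, the points are distinct and all lie on the graph of $t$. These events are disjoint for different $t$, and therefore
\begin{equation}
\sum_{t\in\mathcal{P}} w(t)^{m+1}\le1 .\label{eq:count}
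\end{equation}

Put $\lambda=1/m$. The quantity to be bounded is the mean of
\[
\varphi=-\log p(G)+\log p(T)-(1+\lambda)\log p(T|P).
\]
We rewrite $\varphi$ in two ways, using $\pi(P)p(T|P)=p(T)p(P|T)$. On the event $\{P\notin\mathcal{H}(T)\}$ we have $w(T)>0$ almost surely, and
\begin{align*}
\varphi-\ell&=\log\frac1{q\,p(G)}+(1+\lambda)\log\frac{\pi(P)}{w(T)\,p(P|T)}\\
&\quad+\lambda\log\frac{w(T)^{m+1}}{p(T)} .
\end{align*}
On the event $\{P\in\mathcal{H}(T)\}$ we use $\pi(P)\le p(G)$ to get
\[
\varphi-\ell-\log m\le\log\frac1{m\,p(P|T)}+\lambda\log\frac1{q^m\,p(T|P)} .
\]
Let $Q$ be any of these five ratios, and let $\mathcal{E}$ be the event on which it is used. Then $\E[Q1_{\mathcal{E}}]\le1$. In order, this follows from $|\F|=q$, from the definition of $w$, from \eqref{eq:count}, from $|\mathcal{H}(t)|=m$, and from the fact that $q^m$ polynomials pass through each point. Jensen's inequality gives
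\[
\E[1_{\mathcal{E}}\log Q]\le\Pr(\mathcal{E})\log\frac1{\Pr(\mathcal{E})}<\frac23 .
\]
The five coefficients add up to $3+3\lambda\le6$. Hence $\E\varphi\le\ell+\log m+4$.
\end{proof}

The second lemma extends this to sequences. Its auxiliary variable combines the past of the RN's observation with the future of the side information, as in El Gamal, Gohari and Nair \cite{egn}.

\begin{lemma}\label{lem:n}
Let $(G^n,T^n,W,Z)$ have any distribution in which every $P_i=(G_i,T_i(G_i))$ is a function of $(W,Z)$. Then
\[
H(G^n|Z)\le I(W;T^n|Z)-\tfrac1mH(T^n|W,Z)+n(\ell+\kappa).
\]
\end{lemma}

\begin{proof}
Let $Z_i=(Z,T^{i-1},G_{i+1}^n)$. Telescoping the entropies $H(T^{i},G_{i+1}^n|Z)$ gives
\[
H(G^n|Z)-H(T^n|Z)=\sum_i\big[H(G_i|Z_i)-H(T_i|Z_i)\big].
\]
The pair $(P_i,Z_i)$ is a function of $(W,Z,T^{i-1})$, so
\[
H(T^n|W,Z)\le\sum_iH(T_i|P_i,Z_i).
\]
Add $1+1/m$ times this inequality to the identity, and apply Lemma~\ref{lem:one} conditionally on each value of $Z_i$.
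\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outer}]
Take a sequence of codes with vanishing error probability. Put $J_i=Y_{1,i}$ in the restricted case and $J_i=(Y_{1,i},Y_{2,i})$ in the adaptive case. In both cases $X_{ab,i}$ is a function of $(W_{ab},J^{i-1})$. Define
\begin{equation}
nN=\sum_iI(X_{R,i};J_i|W,J^{i-1}).\label{eq:N}
\end{equation}

\emph{Uplink.} The triple $(W,Y_R^{i-1},J^{i-1})$ determines all three channel inputs at time $i$, so
\[
H(Y_R^n,J^n|W)=nh+\sum_iH(J_i|X_{R,i}).
\]
By \eqref{eq:N}, $H(J^n|W)=nN+\sum_iH(J_i|X_{R,i})$. Since $Y_R^{i-1}$ determines $X_{R,i}$, we also have
\[
H(Y_R^n,J^n)\le n\log|\mathcal{Y}_R|+\sum_iH(J_i|X_{R,i}).
\]
With \eqref{eq:h}, these facts give
\begin{align}
H(Y_R^n|W,J^n)&=n(h-N),\label{eq:res}\\
I(W;Y_R^n,J^n)&\le n(L+1)\ell .\label{eq:mac}
\end{align}

Let $Z=(J^n,S^n,K^n)$. Each $P_i=(G_i,D_i)$ is a function of $(W,Z)$. The sequence $S^n$ is a function of $(W,J^n)$, and $H(K^n)\le n\log L$. Thus \eqref{eq:res} gives $H(T^n|W,Z)\ge n(m\ell-N)$, and Lemma~\ref{lem:n} yields
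\[
H(G^n|Z)\le I(W;T^n|Z)+n(N/m+\kappa).
\]
Put $O_i=(J_i,S_i,K_i,G_i)$, so that $I(W;O^n)=I(W;Z)+H(G^n|Z)$. Adding $I(W;Z)$ to both sides and using \eqref{eq:mac}, we obtain
\begin{equation}
I(W;O^n)\le n\big[(L+1)\ell+N/m+\kappa\big].\label{eq:genie}
\end{equation}

We now bound $I(W;O^n)$ from below. Fano's inequality at node 1 gives $I(W_{21};O^n|W_{12})\ge nR_{21}-o(n)$. The input $A_i$ is a function of $(W_{12},O^{i-1})$, and $K_i$ is independent of $(A_i,O^{i-1})$. Therefore
\begin{align*}
I(W_{12};O^n)&\ge\sum_iH(G_i|K_i,O^{i-1})\\
&=\frac1L\sum_{i,k}H(A_i(k)|O^{i-1})\\
&\ge\frac1L\sum_iH(A_i|O^{i-1}).
\end{align*}
Fano's inequality at node 2 gives
\begin{align}
nR_{12}-o(n)&\le I(W_{12};Y_R^n,J^n|W_{21})\notag\\
&\le\sum_iH(A_i|W_{21},Y_R^{i-1},J^{i-1})\notag\\
&\le\sum_iH(A_i|O^{i-1}).\label{eq:r12}
\end{align}
The first step uses $W\to Y_R^n\to Y_2^n$ in the restricted case; in the adaptive case $J^n$ contains $Y_2^n$. The second holds because the conditioning fixes every input at time $i$ except $A_i$. The third holds because the conditioning determines $A_j=S_j-B_j$ for $j<i$, and hence $O^{i-1}$.

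Substituting these bounds in \eqref{eq:genie} gives
\begin{equation}
R_{21}+R_{12}/L\le(L+1)\ell+N/m+\kappa+o(1).\label{eq:ul}
\end{equation}
Moreover, $R_{12}\le L\ell+o(1)$ by \eqref{eq:r12}, and $R_{21}\le(L+1)\ell+o(1)$ by \eqref{eq:mac}.

\emph{Downlink.} This part follows the usual converse for degraded message sets \cite{kramer,elgamalkim}. In both cases,
\begin{align*}
n(R_{21}+N)-o(n)&\le I(W;J^n)+nN\\
&=\sum_iI(W,X_{R,i};J_i|J^{i-1})\\
&\le\sum_iI(X_{R,i};Y_{1,i}),
\end{align*}
where the adaptive case uses physical degradedness.

In the adaptive case let $U_i=(W,J^{i-1})$. Then $nR_{12}-o(n)\le I(W;Y_2^n)\le\sum_iI(U_i;Y_{2,i})$. By degradedness, $nN=\sum_iI(X_{R,i};Y_{1,i}|U_i)$.

In the restricted case let $U_i=(W,Y_1^{i-1},Y_{2,i+1}^n)$. The Csisz\'ar sum identity states that
\begin{align*}
\Delta&:=\sum_iI(Y_1^{i-1};Y_{2,i}|W,Y_{2,i+1}^n)\\
&\phantom{:}=\sum_iI(Y_{2,i+1}^n;Y_{1,i}|W,Y_1^{i-1}).
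\end{align*}
By the chain rule,
\begin{align*}
nR_{12}-o(n)&\le I(W;Y_2^n)\le\sum_iI(U_i;Y_{2,i})-\Delta,\\
nN&\le\sum_iI(X_{R,i};Y_{1,i}|U_i)+\Delta .
\end{align*}

In both cases $U_i\to X_{R,i}\to(Y_{1,i},Y_{2,i})$. Choose $i$ uniformly and put $U=(i,U_i)$. Then \eqref{eq:Ra}--\eqref{eq:Rc} hold up to $o(1)$. The cardinality bound and compactness remove the $o(1)$ terms here and in \eqref{eq:ul}. Finally, the pair $(R_{12},[R_{21}-\kappa]^+)$ satisfies \eqref{eq:Rd}. This follows from \eqref{eq:ul} if $R_{21}\ge\kappa$, and from $R_{12}\le L\ell$ otherwise.
\end{proof}

\begin{discussion}
The number $N$ is the rate at which the DL carries UL noise to node 1. It is the counterpart, for an arbitrary code, of the penalty $H(Y_R|X_{12},X_{21})$ in HF. By \eqref{eq:Rd}, no code, structured or not, can approach $(L\ell,(L+1)\ell)$ with $N$ below $m(\ell-\kappa)$. By \eqref{eq:Rc}, this noise competes on the DL with the message for node 2, since node 2 has no side information about it.
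\end{discussion}

\section{Forwarding Strategies at the Relay Node}

All schemes in this section have restricted encoders. They work in blocks, and the RN describes each UL block during the next block. We first treat arbitrary ULs and then return to the masked adder.

\subsection{Decode-and-Forward and Single-Layer Relaying}

Fix independent inputs $X_{12},X_{21},X_R$, and put $c_k=I(X_R;Y_k)$. We use two known results. DF relaying \cite{yilmaz} achieves all nonnegative pairs with
\begin{equation}
\begin{aligned}
R_{12}&\le\min\{I(X_{12};Y_R|X_{21}),\,c_2\},\\
R_{21}&\le\min\{I(X_{21};Y_R|X_{12}),\,c_1\},\\
R_{12}+R_{21}&\le I(X_{12},X_{21};Y_R).
\end{aligned}\label{eq:df}
\end{equation}
Next, take any test channel $p(\hat y|y_R)$ and put $\nu=I(Y_R;\hat Y|X_{12},X_{21})$. If $\nu\le\min\{c_1,c_2\}$, then all nonnegative pairs with
\begin{equation}
\begin{aligned}
R_{12}&\le\min\{I(X_{12};\hat Y|X_{21}),\,c_2-\nu\},\\
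R_{21}&\le\min\{I(X_{21};\hat Y|X_{12}),\,c_1-\nu\}
\end{aligned}\label{eq:nnc}
\end{equation}
lie in the restricted capacity region. This is \cite[Theorem~2]{nnc} with no compression at nodes 1 and 2; see also \cite{schnurr}.

\subsection{Two-Layer Hash-and-Forward Relaying}

\begin{theorem}\label{th:universal}
For every UL and all DLs $V,V'$ with $\cI(V)\subseteq\cI(V')$, the restricted capacities satisfy
\[
\cC(V')\supseteq\tfrac34\,\cC(V),\qquad C_\Sigma(V')\ge\tfrac45\,C_\Sigma(V).
\]
\end{theorem}

The RN will simulate what the nodes would have received over $V$ and describe these two observations over $V'$. The next lemma shows what can be achieved in this way. Its main scheme combines DF with two-layer quantization \cite{gunduz}, broadcasting to receivers that hold lists of candidates \cite{tuncel}, and a further hash for one receiver \cite{yilmaz}.

\begin{lemma}\label{lem:layer}
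Fix a UL, independent inputs $X_{12},X_{21}$, and test channels $p(\hat y_1|y_R)p(\hat y_2|y_R)$. Put
\begin{gather*}
a=I(X_{12};\hat Y_2|X_{21}),\qquad b=I(X_{21};\hat Y_1|X_{12}),\\
\eta=\max\{H(X_{12}|X_{21},\hat Y_2),\,H(X_{21}|X_{12},\hat Y_1)\}.
\end{gather*}
Suppose that some input law of $V'$ has $c_k\ge I(Y_R;\hat Y_k)$ for $k=1,2$. Then $C_\Sigma(V')\ge\frac45(a+b-\eta)$, and $\cC(V')$ contains $([\frac34a-\eta]^+,[\frac34b-\eta]^+)$.
\end{lemma}

\begin{proof}
Let $N_k=I(Y_R;\hat Y_k|X_{12},X_{21})$. The Markov chain $(X_{12},X_{21})\to Y_R\to\hat Y_k$ gives
\begin{equation}
\begin{aligned}
a+N_2&=I(Y_R;\hat Y_2|X_{21})\le c_2,\\
b+N_1&=I(Y_R;\hat Y_1|X_{12})\le c_1 .
\end{aligned}\label{eq:budget}
\end{equation}
The statement is symmetric in the nodes, so assume $N_2\le N_1$. Let $d=I(X_{21};\hat Y_2|X_{12})$. This measures how useful the description meant for node 2 is to node 1.

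\emph{One description.} By \eqref{eq:nnc} with $\hat Y=\hat Y_2$, the pair $(a,\min\{d,b\})$ is achievable. This proves the lemma if $d\ge b$ or $b\le\eta$. Assume from now on that $d<b$ and $\eta<b$, and put $\delta=\min\{a,d\}$. Then
\begin{equation}
(a,\delta)\in\cC(V').\label{eq:p1}
\end{equation}

\emph{Decoding.} We have
\[
I(X_{12};Y_R)\ge I(X_{12};\hat Y_2)=I(X_{12},X_{21};\hat Y_2)-d\ge a-d .
\]
Hence $I(X_{12};Y_R)\ge a-\delta$. Also $I(X_{12};Y_R|X_{21})\ge a$ and $I(X_{21};Y_R|X_{12})\ge b$. The multiple-access region of the UL therefore contains both $(a-\delta,b)$ and $(a,b-\delta)$. By \eqref{eq:df},
\begin{equation}
(a,b-\delta)\in\cC(V').\label{eq:p2}
\end{equation}
This proves the lemma if $\delta=0$, so assume $\delta>0$.

\emph{Two descriptions.} Put $\theta=\delta/(a+\delta)$. Then $\theta\le\frac12$ and $(1-\theta)\delta=\theta a$. We show that
\begin{equation}
((1-\theta)a,\;b-\eta)\in\cC(V').\label{eq:p3}
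\end{equation}
The usual arbitrarily small rate margins are left implicit.

Divide a UL block of length $n$ into two parts. In $(1-\theta)n$ uses the nodes send a multiple-access code of rates $(a-\delta,b-\eta)$, which the RN decodes. In the other $\theta n$ uses they send i.i.d.\ random codewords of rates $(a,b)$.

The RN covers its observation of the second part by a $\hat Y_2$ codeword from a random codebook of rate $I(Y_R;\hat Y_2)$. It then finds a jointly typical $\hat Y_1$ codeword in a conditional codebook of rate $I(Y_R;\hat Y_1|\hat Y_2)$, and applies Wyner--Ziv binning to it \cite{elgamalkim}. Once node 1 has the $\hat Y_2$ codeword, it can recover the $\hat Y_1$ codeword from a bin index of $nr$ bits, where
\[
r=\theta I(Y_R;\hat Y_1|\hat Y_2,X_{12}).
\]

The \emph{common index} consists of the $\hat Y_2$ index and the two decoded messages. Each node lists the common indices that agree with its own message and whose $\hat Y_2$ codeword is jointly typical with its own UL codeword. By the conditional typicality lemma, both lists contain the true index with high probability. The quantization codebook is independent of the UL codewords, so Markov's inequality bounds the list of node $k$ by $2^{ne_k}$ entries with high probability, where
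\begin{align*}
e_1&=\theta I(Y_R;\hat Y_2|X_{12})+(1-\theta)(b-\eta),\\
e_2&=\theta I(Y_R;\hat Y_2|X_{21})+(1-\theta)(a-\delta).
\end{align*}

In $(1-\theta)n$ DL uses, the RN sends an i.i.d.\ random codeword assigned to the common index. In the other $\theta n$ uses it sends $n\theta c_1$ bits to node 1 with a point-to-point code. These bits are the bin index and a random hash of the common index of length $n(\theta c_1-r)$.

A wrong list entry passes the DL typicality test of node $k$ with probability at most $2^{-n(1-\theta)c_k}$. At node 1 it must also match the hash. Thus both nodes find the common index, and node 1 finds the $\hat Y_1$ codeword, if
\begin{equation}
e_2\le(1-\theta)c_2,\qquad r\le\theta c_1,\qquad e_1+r\le c_1 .\label{eq:cond}
\end{equation}
Since $c_2\ge a>0$ and $c_1\ge b>0$, an arbitrarily small lengthening of the DL block supplies the margins.

We verify \eqref{eq:cond} from \eqref{eq:budget}. First,
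\[
e_2=(1-\theta)a+\theta N_2\le(1-\theta)(a+N_2)\le(1-\theta)c_2 .
\]
Second, $\hat Y_1$ and $\hat Y_2$ are independent given $Y_R$, so $r\le\theta I(Y_R;\hat Y_1|X_{12})\le\theta c_1$. Third, the same conditional independence gives
\begin{align*}
I(Y_R;\hat Y_1,\hat Y_2|X_{12})&\le H(X_{21})+N_1+N_2\\
&\le b+\eta+2N_1 .
\end{align*}
As $\theta\le\frac12$, it follows that
\[
e_1+r\le\theta(b+\eta+2N_1)+(1-\theta)(b-\eta)\le b+N_1\le c_1 .
\]

Finally, node $k$ decodes the other node's random codeword by joint typicality with its own codeword and the $\hat Y_k$ codeword. This succeeds at rates $(a,b)$. The total rates are $\theta a+(1-\theta)(a-\delta)=(1-\theta)a$ and $\theta b+(1-\theta)(b-\eta)\ge b-\eta$. This proves \eqref{eq:p3}.

\emph{Combining the schemes.} By \eqref{eq:p1} and \eqref{eq:p2}, the pair $(a,b/2)$ is achievable. By \eqref{eq:p3}, so is $(a/2,b-\eta)$. Time-sharing equally between them proves the claim on the region. For the sum rate, \eqref{eq:p1} gives
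\[
\theta a=\frac{a\delta}{a+\delta}\le\frac{a+\delta}{4}\le\frac{C_\Sigma(V')}{4}.
\]
Then \eqref{eq:p3} gives $C_\Sigma(V')\ge a+b-\eta-C_\Sigma(V')/4$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
Take restricted codes of length $n$ for $V$, with rates $(R_{12},R_{21})$ and vanishing error probability. Regard the two encoders together with $n$ UL uses as a single UL, with inputs $W_{12},W_{21}$ and output $Y_R^n$. For $k=1,2$, take the test channel
\[
p(\hat y_k^n|y_R^n)=\prod_iV_k\big(\hat y_{k,i}\,\big|\,f_{R,i}(y_R^{i-1})\big),
\]
where $V_k$ is the marginal of $V$ at node $k$.

The encoders are restricted, so $(W,Y_R^n,\hat Y_k^n)$ has the law of $(W,Y_R^n,Y_k^n)$. Fano's inequality gives $a=nR_{12}-o(n)$, $b=nR_{21}-o(n)$ and $\eta=o(n)$. Moreover,
\[
I(Y_R^n;\hat Y_k^n)\le\sum_iI(X_{R,i};Y_{k,i})\le nI(\bar X_R;\bar Y_k),
\]
where $\bar X_R$ has the average of the laws of the $X_{R,i}$ and $\bar Y_k$ is its output under $V$. Since $\cI(V)\subseteq\cI(V')$, some input law for $V'$ makes both mutual informations at least this large.

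Lemma~\ref{lem:layer} therefore applies, with $n$ uses of $V'$ as the DL. Every restricted code for this extended network is a restricted code for the original UL and $V'$. Divide the rates by $n$ and let $n\to\infty$.
\end{proof}

\subsection{The Approximate Capacity Region of the Masked Adder Channel}

\begin{theorem}\label{th:inner}
Put $\gamma=(\ell+\log L)/m$. For the masked adder UL and every DL $V$, each $(R_{12},R_{21})\in\cR(V)$ satisfies
\[
(R_{12},[R_{21}-\gamma]^+)\in\cC(V).
\]
\end{theorem}

\begin{proof}
Take $N$ and $p(u,x_R)$ satisfying \eqref{eq:R}, and put
\[
\tau=\frac{R_{12}}{L\ell},\qquad \sigma=\min\Big\{\tau,\frac{N}{h+\ell}\Big\}.
\]
Rounding to integers is ignored below.

Node 1 sends its message uncoded in the first $\tau n$ uses of a block, and sends $A=0$ afterwards. Node 2 may place message symbols in every $B_i$, in the last $(1-\tau)n$ symbols $D_i$, and in the first $\sigma n$ symbols $D_i$. These positions hold $(L+1-\tau+\sigma)\ell$ bits per use.

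Let $\mu=\min\{\tau\ell,N/m\}\le\ell$. By \eqref{eq:Rb} and \eqref{eq:Rd}, $R_{21}\le(L+1-\tau)\ell+\mu$. Since $\sigma\ell\ge\mu\,m\ell/(h+\ell)$, we have
\[
\mu-\sigma\ell\le\frac{\ell(\ell+\log L)}{h+\ell}\le\gamma .
\]
Node 2 thus has room for a message of rate $R'=[R_{21}-\gamma]^+$. It sets all unused positions to zero.

In the last $(1-\tau)n$ uses the RN reads $B_i=S_i$ and $D_i=T_i(0)$. Let $W_c$ consist of these symbols and $S_1,\dots,S_{\tau n}$. Let $W_p$ consist of the pairs $(K_i,T_i)$ for $i\le\sigma n$; its rate is $\sigma(h+\ell)\le N$. Given $W_{21}$, the index $W_c$ has at most $2^{nR_{12}}$ possible values and determines $W_{12}$. Given $W_{12}$, it has at most $2^{nR'}$ possible values, and $(W_c,W_p)$ determines $W_{21}$.

By \eqref{eq:Ra} and \eqref{eq:Rc}, we can split $W_p$ into parts $W'$ and $W''$ whose rates satisfy
\[
R_{12}+\rho'\le I(U;Y_2),\qquad \rho''\le I(X_R;Y_1|U).
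\]
By \eqref{eq:Rb}, also $R'+\rho'+\rho''\le I(X_R;Y_1)$. The RN uses a random superposition code of length $(1+\epsilon)n$, with cloud index $(W_c,W')$ and satellite index $W''$. Node 2 searches among at most $2^{n(R_{12}+\rho')}$ cloud centers. Node 1 searches among at most $2^{n(R'+\rho'+\rho'')}$ codewords, of which $2^{n\rho''}$ lie in the correct cloud. By the three inequalities and the packing lemma, both searches succeed with high probability. Let $\epsilon\to0$.
\end{proof}

Theorems~\ref{th:outer} and~\ref{th:inner} determine $\cC(V)$ for every DL to within $\kappa+\gamma$ bits in $R_{21}$, with no gap in $R_{12}$. For $m=\ell$ and $L\le2$, the gap is at most $\log\ell+6$.

\subsection{Two Downlinks with the Same Mutual Informations}

Take the masked adder UL with $m=\ell$ and $L\in\{1,2\}$. Let $\mathcal{X}_R=\mathcal{Y}_R$ and $M=\log|\mathcal{Y}_R|$. We define two DLs, both with $Y_1=X_R$.
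\begin{itemize}
\item In $V_{\rm d}$, node 2 receives the $S$ component of $X_R$.
\item In $V_{\rm e}$, node 2 receives all of $X_R$ with probability $\beta=L\ell/M$, and an erasure otherwise.
\end{itemize}
Both are physically degraded and have conditionally independent outputs, so they belong to the model of \cite{yilmaz}. In each, the uniform input maximizes both mutual informations, and
\[
\cI(V_{\rm d})=\cI(V_{\rm e})=[0,L\ell]\times[0,M].
\]

\begin{theorem}\label{th:sharp}
For this UL, $\cC(V_{\rm d})=[0,L\ell]\times[0,(L+1)\ell]$, whereas every pair in $\cC^{\rm ad}(V_{\rm e})$ satisfies
\begin{equation}
R_{21}+\frac2L R_{12}\le(L+2)\ell+\log\ell+8 .\label{eq:sharp}
\end{equation}
Consequently neither constant in Theorem~\ref{th:universal} can be increased, even if adaptive encoders are allowed with $V'$.
\end{theorem}

\begin{proof}
With $V_{\rm d}$, let the RN send $X_{R,i}=Y_{R,i-1}$. Node 2 recovers $A=S-B$. Node 1 recovers $B=S-A$ and $D=T(A(K))$. This achieves $(L\ell,(L+1)\ell)$, which is the most that the input alphabets allow.

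With $V_{\rm e}$, apply Theorem~\ref{th:outer} and put $z=I(U;X_R)$. Then $I(U;Y_2)=\beta z$ and $I(X_R;Y_1|U)=H(X_R|U)\le M-z$. By \eqref{eq:Ra}, $z\ge R_{12}/\beta$. So \eqref{eq:Rc} gives
\[
N\le M-(1-\beta)z-R_{12}\le M\Big(1-\frac{R_{12}}{L\ell}\Big).
\]
By \eqref{eq:h}, $M/m=\ell+L+1+(\log L)/\ell\le\ell+4$. Hence $N/m\le\ell-R_{12}/L+4$. Substituting this in \eqref{eq:Rd}, with $R_{21}-\kappa$ in place of $R_{21}$ and $\kappa=\log\ell+4$, proves \eqref{eq:sharp}.

For $L=2$ we obtain
\[
C_\Sigma(V_{\rm d})=5\ell,\qquad C^{\rm ad}_\Sigma(V_{\rm e})\le4\ell+\log\ell+8 .
\]
For $L=1$, the pair $(\ell,2\ell)$ lies in $\cC(V_{\rm d})$. If $(\alpha\ell,2\alpha\ell)\in\cC^{\rm ad}(V_{\rm e})$, then \eqref{eq:sharp} gives $4\alpha\ell\le3\ell+\log\ell+8$. Letting $\ell\to\infty$ in the two cases gives the constants $4/5$ and $3/4$.
\end{proof}

\begin{discussion}
Consider a bound for separated TWR channels that depends on the DL only through $\cI(V)$. Its dependence on the UL may be arbitrary, and may involve structured codes or multi-letter expressions. It takes the same value for $V_{\rm d}$ and $V_{\rm e}$. Let $L=2$ and $\ell\to\infty$. If it is an inner bound, it gives at most a fraction $4/5+o(1)$ of the sum capacity with $V_{\rm d}$. If it is an outer bound, it exceeds the sum capacity with $V_{\rm e}$ by a factor of at least $5/4-o(1)$. In particular, \eqref{eq:Rc} cannot be dropped from Theorem~\ref{th:inner}. Without it $U=X_R$ is optimal, and the region depends only on $\cI(V)$.
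\end{discussion}

\section{Conclusions}

We compared DLs with the same mutual-information region in the discrete memoryless separated TWR channel. For restricted encoders, their sum capacities differ by a factor of at most $5/4$ and their capacity regions by a factor of at most $4/3$. Both factors are sharp. For deterministic ULs the factor is one \cite{ongdet}, so the difference arises only when the UL is noisy. For masked adder ULs we approximated the restricted capacity region for every DL, and found that the broadcast constraint behind layered HF relaying is also a converse. Our examples withstand adaptation, but the proof of Theorem~\ref{th:universal} needs restricted encoders. The sharp constants when adaptation is allowed with both DLs remain open.

\end{document}
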